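# The Price of Robustness to Nonstationarity in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms that are optimally efficient under i.i.d. rewards can be misled when rewards drift. We determine exactly how much efficiency must be given up to be safe against arbitrary drift. For a general family of reward distributions, every horizon-free algorithm with sublinear worst-case regret pays, on stationary instances, at least the Lai–Robbins constant of the *convex hull* of the family. A new algorithm, inverse-stake sampling, attains this constant. Its worst-case regret exceeds that of any given adversarial algorithm by a term polylogarithmic in the horizon.

Robustness is therefore free for Bernoulli rewards and for general bounded rewards. One algorithm is asymptotically optimal on stationary instances and has regret $O(\sqrt{kT})$ on every reward sequence, which answers a question of Zimmert and Seldin. For Gaussian rewards robustness is never free, and its price is unbounded as the noise vanishes.

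We then add the regret of deploying an arm to a population $\lambda$ times as large as the experiment. Nearly minimax total regret remains compatible with logarithmic stationary regret, but the coefficient of the logarithm must grow like $(1+\lambda)^2$.

## 1 Introduction

A randomized controlled trial does not need the world to stand still. Its assignment probabilities are constant, so a time trend cannot be mistaken for a treatment effect. It pays for this by giving inferior treatments to a fixed fraction of its $T$ subjects. Thompson sampling gives them to only $O(\log T)$ subjects, with the best possible constant, but that guarantee assumes i.i.d. rewards.

Qin and Russo (2022) asked whether one experiment can have both virtues. Their deconfounded Thompson sampling is robust on average over a correctly specified Gaussian prior on the nonstationarity. They point out that this prior is delicate to choose and that their main proof needs Gaussian posteriors.

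This paper studies the question with no prior. If an experiment must be safe against every pattern of nonstationarity, how efficient can it be when rewards turn out to be stationary?

### 1.1 An overview of the paper

#### 1.1.1 A new algorithm: inverse-stake sampling

Our starting point is an identity of Qin and Russo (2022, Proposition 2). Under the prior, the expected inverse propensity that Thompson sampling assigns to the optimal arm does not grow over time. We construct propensities that obey a related identity in every environment.

Suppose that one arm, the *incumbent*, pays $x$ per round. A gambler with wealth $U$ bets against another arm, the *challenger*. Whenever the challenger is played and returns $R\in[0,1]$, the wealth is multiplied by $1+\theta(x-R)>0$. Now play the challenger with probability $1/(\theta U)$, the reciprocal of the gambler's stake. If its current mean is $\mu_t$, the expected change in wealth is

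$$\frac{1}{\theta U}\cdot\theta U\,(x-\mu_t)=x-\mu_t. \tag{1}$$

Wealth is nonnegative. However $\mu_t$ varies, the challenger's expected cumulative advantage is therefore at most the initial wealth.

If rewards are i.i.d., wealth grows exponentially in the number of plays. For the best $\theta$, the growth rate is the divergence $\mathcal K$ in the Lai–Robbins bound. After about $(\log T)/\mathcal K$ plays, the challenger's propensity has fallen to $1/T$. Thus the samples that every efficient algorithm must take are enough to guard against drift, provided they are taken at suitably random times.

#### 1.1.2 Theoretical analysis

**Theorem (informal version of the main result).** *Among horizon-free algorithms with sublinear regret under arbitrary nonstationarity, the optimal regret on a stationary instance $\nu$ with best mean $\mu^*$ and gaps $\Delta_i$ is*

$$(1+o(1))\sum_{i:\Delta_i>0}\frac{\Delta_i\log T}{\min\{\mathrm{KL}(\nu_i\|Q):\ Q\text{ a mixture of admissible laws with mean}\ge\mu^*\}}.$$

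*It can be attained without changing the leading term of the worst-case regret.*

Section 5 adds a post-experiment deployment decision and shows that this decision does make robustness costly.

### 1.2 Connections to the literature

**Efficiency in stationary environments.** The optimal coefficient of $\log T$ is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). It is attained by Thompson sampling for Bernoulli rewards (Kaufmann et al., 2012) and by the algorithm of Honda and Takemura (2010) for bounded rewards. Fan and Glynn (2021) show that optimized algorithms have heavy regret tails and can be fragile under misspecification.

**Guarantees in both worlds.** Bubeck and Slivkins (2012) and Auer and Chiang (2016) combine stochastic and adversarial guarantees by testing for nonstationarity and then switching algorithms. We borrow this architecture. Dann et al. (2023) give a general reduction organized around a candidate arm. These works do not attain the optimal coefficient.

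The sharpest earlier results we know are those of Zimmert and Seldin (2021) and Ito et al. (2022). The former come within a factor of two for Bernoulli means near $1/2$, and ask whether the gap can be closed without losing the adversarial guarantee. The latter obtain variance-dependent bounds that are about twice the lower bound for small gaps. Neither bound is within a uniform constant factor of the optimum over all Bernoulli instances.

**Betting and convexity.** Log-optimal betting goes back to Kelly (1956). Its duality with divergence minimization appears in Honda and Takemura (2010) and Grünwald et al. (2024), and Lemma 1 is a version of it. Sampling an arm with probability exponentially small in the evidence against it is the idea of Honda and Takemura (2011). With one linear bet, our update has the form of a log-barrier mirror descent step (Wei and Luo, 2018). Foster et al. (2022) show that the convex hull of a model governs *minimax* adversarial regret. Our result is an exact instance-dependent counterpart for $k$-armed bandits.

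**Within-experiment and post-experiment decisions.** Qin and Russo (2024) optimize the sum of the two costs in stationary models. Abbasi-Yadkori et al. (2018) study best-arm identification alone in both worlds. Xu et al. (2024) show that changes between tasks sharpen the conflict between the two objectives. We know of no earlier determination of the cost of protecting their sum against arbitrary nonstationarity.

## 2 Formal problem formulation

**Mathematical notation.** We write $[k]=\{1,\dots,k\}$ and $m(Q)$ for the mean of a law $Q$. The Bernoulli divergence is $\mathrm{kl}$. The number of plays of arm $i$ in the first $T$ rounds is $N_i(T)$.

**Our model.** A *reward family* $\mathcal P$ is a weakly closed set of laws on $\mathbb R$, each with mean in $[0,1]$ and $\sigma$-sub-Gaussian about its mean. Examples are the Bernoulli laws, all laws on $[0,1]$, and $\{N(\mu,\sigma^2):\mu\in[0,1]\}$.

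There are $k\ge2$ arms. In round $t$ the environment fixes laws $Q_{t,i}\in\mathcal P$ with means $\mu_{t,i}$. Without seeing them, the algorithm draws an arm $I_t$ and observes $R_t\sim Q_{t,I_t}$. The environment is:

- *adaptive* if it may use the past and its own randomness;
- *exogenous* if all the laws are fixed in advance;
- *stationary* if $Q_{t,i}=\nu_i$ for all $t$.

Regret is

$$\mathrm{Reg}_T=\max_{i\in[k]}\ \mathbb E\sum_{t=1}^T(\mu_{t,i}-\mu_{t,I_t}).$$

**Definition 1.** An algorithm is *robust* if it does not depend on $T$ and the supremum of $\mathrm{Reg}_T$ over exogenous environments is $o(T)$.

Let $\bar m=\max_{Q\in\mathcal P}m(Q)$. A stationary instance $\nu$ is *regular* if it has a unique best arm $i^*$ and the best mean satisfies $\mu^*<\bar m$. Write $\mu_i=m(\nu_i)$, $\Delta_i=\mu^*-\mu_i$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

Let $\overline{\mathcal P}$ be the set of all mixtures $\int Q\,w(dQ)$ of laws in $\mathcal P$. Define

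$$\mathcal K(P,x)=\min\{\mathrm{KL}(P\|Q):Q\in\overline{\mathcal P},\ m(Q)\ge x\},$$

$$\mathcal K_i=\mathcal K(\nu_i,\mu^*),\qquad C^*(\nu)=\sum_{i\ne i^*}\frac{\Delta_i}{\mathcal K_i}.$$

The classical optimal coefficient is given by the same formula with $\mathcal P$ in place of $\overline{\mathcal P}$.

### 2.1 Remarks on interpretation

**Remark 1 (Relation to other models).** Exogenous environments are the prior-free version of Example 1 of Qin and Russo (2022), in which each period has its own mean rewards. If $\mathcal P$ contains all laws on $[0,1]$, they include every oblivious adversary.

**Remark 2 (The notion of regret).** The maximum in $\mathrm{Reg}_T$ is outside the expectation. With the maximum inside, logarithmic stationary regret is incompatible with $\tilde O(\sqrt T)$ regret against adaptive adversaries (Auer and Chiang, 2016).

## 3 Inverse-stake sampling

A *bet* is a triple $(f,\theta,x)$, where $\theta>0$, $x\in[0,1]$, $\log f$ is bounded and continuous, and

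$$\mathbb E_Q f\le 1+\theta\,(x-m(Q))\qquad\text{for all }Q\in\mathcal P. \tag{2}$$

**Lemma 1.** *For each $P\in\mathcal P$, the function $\mathcal K(P,\cdot)$ is finite, positive and continuous on $(m(P),\bar m)$. There is a sequence of bets $(f_j,\theta_j,x_j)_{j\ge1}$, depending only on $\mathcal P$, such that*

$$\sup\{\mathbb E_P\log f_j:\ x_j<\mu\}\ge\mathcal K(P,\mu)\qquad\text{for all }P\in\mathcal P,\ \mu\in(m(P),\bar m).$$

The proof is in Appendix A. For Bernoulli or general $[0,1]$ rewards, applying (2) to point masses shows that linear bets suffice. One can then list $f(y)=1+\theta(x-y)$ over rational $x\in(0,1)$ and rational $\theta\in(0,1/(1-x))$.

Inverse-stake sampling (ISS) takes as input these bets and a horizon-free *base algorithm*.

**Algorithm 1 (ISS).** Run the following three phases for stages $s=1,2,\dots$.

1. **Screen.** Play each arm $s$ times. An arm with the highest sample mean becomes the incumbent $\ell$. Give each challenger $i\ne\ell$ fresh accounts $U_{i,j}=s2^{-j}$, for $j\ge1$.

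2. **Audit.** In audit round $u=1,2,\dots$, let $n$ be the number of rewards received from $\ell$ in this stage, including the screen. Let $\bar Z_n$ be their mean, and set the benchmark $b=\min\{1,\bar Z_n-n^{-1/4}\}$. Bet $j$ is *active* if $j\le n$ and $x_j\le b$. With $1/0=\infty$, put
   $$p_i=\Big(\sum_{j\text{ active}}\theta_jU_{i,j}\Big)^{-1}.$$
   End the audit, without playing this round, if any of the following holds:
   - (a) $\sum_{i\ne\ell}p_i>1$;
   - (b) challengers have been played more than $s+\log^2u$ times in this audit;
   - (c) the *shortfall*, defined as the sum of $b-R$ over the plays of $\ell$ in this audit, exceeds $s$.

   Otherwise play each challenger $i$ with probability $p_i$, and play $\ell$ with the remaining probability. If challenger $i$ is played and returns $R$, multiply $U_{i,j}$ by $f_j(R)$ for every active $j$.

3. **Fall back.** Resume the base algorithm for $k2^s$ rounds. The base algorithm sees only fallback rounds.

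An audit may last forever. On a regular stationary instance, one of them almost surely does.

## 4 Main result

### 4.1 Warmup: robustness is free for bounded rewards

The Bernoulli family and the family of all laws on $[0,1]$ are closed under mixtures. For them, $C^*(\nu)$ is the classical optimal coefficient. Take Tsallis-INF as the base algorithm. Its regret is $O(\sqrt{kT})$ in every adaptive environment with rewards in $[0,1]$ (Zimmert and Seldin, 2021).

**Corollary 1.** *For either family, ISS has $\mathrm{Reg}_T=O(\sqrt{kT})$ in every adaptive environment and is asymptotically optimal on every regular stationary instance. In particular, for Bernoulli rewards,*

$$\lim_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}=\sum_{i\ne i^*}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)}.$$

### 4.2 General result

**Theorem 1.** *Let $\mathcal P$ be any reward family.*

1. *On every regular instance $\nu$, every robust algorithm has $\liminf_T\mathrm{Reg}_T/\log T\ge C^*(\nu)$.*
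2. *On every regular instance $\nu$, ISS has $\limsup_T\mathrm{Reg}_T/\log T\le C^*(\nu)$.*
3. *Suppose the base algorithm has regret at most $\rho(T)$ in every adaptive environment, and let $L=\log_2(2+T/k)$. Then, in every adaptive environment, ISS has*

$$\mathrm{Reg}_T\le\rho(T)+3kL^2+L\big(2+\log^2T+\sigma\sqrt{2\log 2T}\big).$$

Corollary 1 follows because the added terms are $O(\sqrt{kT})$ when $T\ge k$, while $\mathrm{Reg}_T\le T$ covers $T<k$.

Every reward family has a suitable base algorithm. Restart Tsallis-INF on epochs of length $2^r$, with rewards clipped to $[-\sigma\sqrt{2r},1+\sigma\sqrt{2r}]$ and rescaled. Clipping moves each mean by $O(\sigma2^{-r})$, so $\rho(T)=O((1+\sigma\sqrt{\log T})\sqrt{kT})$. Hence $C^*(\nu)$ is exactly the optimal coefficient among robust algorithms.

### 4.3 The price under Gaussian noise

For Gaussian rewards, the classical divergence is $\Delta_i^2/(2\sigma^2)$. The next lemma, proved in Appendix A, compares it with $\mathcal K_i$.

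**Lemma 2.** *If $\mathcal P=\{N(\mu,\sigma^2):\mu\in[0,1]\}$ and $\nu$ is regular, then for $i\ne i^*$,*

$$\frac{\Delta_i^2}{2\sigma^2}\Big(1-\frac1{4\sigma^2}\Big)\le\mathcal K_i<\frac{\Delta_i^2}{2\sigma^2}\qquad\text{and}\qquad\mathcal K_i\le\log\frac{1-\mu_i}{1-\mu^*}.$$

### 4.4 Discussion of the main result

**Weak and strong robustness cost the same.** The lower bound assumes only $o(T)$ regret against exogenous variation. The upper bound keeps the leading term of any worst-case guarantee against adaptive environments.

**Optimal Gaussian algorithms cannot be robust.** By Lemma 2, a horizon-free algorithm that attains the Gaussian Lai–Robbins coefficient on even one regular instance is not robust. As $\sigma\to0$, that coefficient vanishes while $C^*(\nu)$ stays bounded away from zero.

**The price is small when the signal is weak.** For $\sigma>1/2$, the ratio of the two coefficients is at most $(1-1/(4\sigma^2))^{-1}$. Robustness is thus nearly free in the low signal-to-noise regime that Qin and Russo emphasize.

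### 4.5 Analysis

#### An audit is safe in every environment

**Proposition 1.** *Fix $T$, an arm $i$ and an adaptive environment. Condition on the history at the start of the audit of stage $s$, and let $\tau$ be the number of its rounds played by time $T$. Summing over these rounds,*

$$\mathbb E\sum_t(\mu_{t,i}-\mu_{t,I_t})\le 3s+2+\mathbb E\log^2(\tau\vee1)+\sigma\sqrt{2\log 2T}.$$

*Proof.* By rule (b), the number $A$ of challenger plays is at most $s+1+\log^2(\tau\vee1)$. If $i=\ell$, the sum is at most $A$ and we are done.

Suppose $i\ne\ell$. The wealth $\sum_jU_{i,j}$ starts at $s$ and stays nonnegative. By (2), its expected change in round $t$, given the past and the current laws, is

$$p_i\sum_{j\text{ active}}U_{i,j}\big(\mathbb E_{Q_{t,i}}f_j-1\big)\le p_i\sum_{j\text{ active}}\theta_jU_{i,j}(x_j-\mu_{t,i})\le b_t-\mu_{t,i}.$$

All these quantities are bounded for fixed $T$. Indeed, only bets $j\le T$ are used, and $b_t\in[0,1]$ whenever a round is played. Summing gives $\mathbb E\sum_t(\mu_{t,i}-b_t)\le s$.

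Next, $\mathbb E\sum_t(b_t-\mu_{t,I_t})$ is at most $\mathbb EA$ plus the expected final shortfall. By rule (c), the shortfall was at most $s$ before the last round. Its final value is therefore at most $s+1+\max_t|R_t-\mu_{t,I_t}|$. The sub-Gaussian maximal inequality bounds the expectation of this maximum by $\sigma\sqrt{2\log2T}$. Adding the bounds proves the claim. ∎

#### An audit is cheap in stationary environments

**Proposition 2.** *Fix a regular $\nu$ and $0<\varepsilon<\min_{i\ne i^*}\mathcal K_i/2$, and put $\kappa_i=(1+\varepsilon)/(\mathcal K_i-2\varepsilon)$. Given that stage $s$ is reached, the following hold.*

1. *There is a random variable $V_s\ge0$ with $\mathbb EV_s=O(s)$ such that, if $\ell=i^*$, each challenger $i$ is played at most $V_s+\kappa_i\log u$ times in the first $u$ audit rounds, for all $u\ge1$.*
2. *The probability $q_s$ that the audit ever ends tends to zero as $s\to\infty$.*

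The proof is in Appendix B.

#### Completing the upper bounds

*Proof of Theorem 1, part 3.* Fix a comparator arm. Stage $s$ is preceded by $k(2^s-2)$ fallback rounds, so at most $L$ stages begin by time $T$. Screens contribute at most $kL^2$. By Proposition 1, audits contribute at most $L(3L+2+\log^2T+\sigma\sqrt{2\log2T})$.

From the base algorithm's viewpoint, the fallback rounds form an adaptive environment. After time $T$, extend that environment by giving all arms the same law until the base algorithm has played $T$ rounds. The extra rounds add no regret, so fallback rounds contribute at most $\rho(T)$. Finally, $3L^2\le2kL^2$. ∎

*Proof of Theorem 1, part 2.* Stage $s$ is reached with probability $\pi_s=\prod_{r<s}q_r$. Since $q_s\to0$, we have $\sum_s2^s\pi_s<\infty$. The expected numbers of stages, screening rounds and fallback rounds are therefore finite.

Consider an audit with $\ell\ne i^*$. Its regret is at least $\Delta_{\min}\mathbb E(\tau-A)$, where $A\le s+1+\log^2(\tau\vee1)$. Compare this with Proposition 1 for $i=i^*$, using $\log^2y\le\Delta_{\min}y/4+O(1)$ for $y\ge1$. The result is $\mathbb E\tau=O(s+\sqrt{\log2T})$. All such audits together occupy $O(\sqrt{\log T})$ rounds in expectation.

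Let $\tau_s\le\infty$ be the full length of audit $s$. Applying Proposition 2 to the remaining audits gives, for $i\ne i^*$,

$$\frac{\mathbb EN_i(T)}{\log T}\le o(1)+\kappa_i\,\mathbb E\sum_{s\text{ reached}}\frac{\log(1\vee(\tau_s\wedge T))}{\log T}.$$

The sum is at most the number of stages, which is integrable. It converges to the number of audits that never end, which is at most one. Dominated convergence gives $\limsup_T\mathbb EN_i(T)/\log T\le\kappa_i$. Let $\varepsilon\to0$ and use $\mathrm{Reg}_T=\sum_i\Delta_i\mathbb EN_i(T)$. ∎

#### Robustness forces exploration at every time scale

We use the standard change of measure (Garivier et al., 2019). Suppose two environments with independent rewards differ only in the law of arm $i$ during a window, where it is $\nu_i$ under $\mathbb P$ and $Q$ under $\mathbb P'$. For every event $E$ determined by the history,

$$\mathbb E[\text{plays of }i\text{ in the window}]\;\mathrm{KL}(\nu_i\|Q)=\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2. \tag{3}$$

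*Proof of Theorem 1, part 1.* Let $r(T)=o(T)$ bound the regret in exogenous environments. Fix $i\ne i^*$ and a mixture $Q=\int Q'\,w(dQ')$ with $m(Q)=\mu^*+\delta$, $\delta>0$ and $\mathrm{KL}(\nu_i\|Q)<\infty$. Fix an integer $M$ with $\delta(M-1)>8$.

Let $\mathbb P$ describe $\nu$. Under $\mathbb P'$, the laws of arm $i$ in rounds $n<t\le Mn$ are instead drawn in advance, independently, from $w$. To the algorithm, these rewards are i.i.d. with law $Q$.

Since $\mathbb P'$ is an average of exogenous environments, its regret against arm $i$ is at most $r(Mn)$. Each of the first $n$ rounds contributes at least $-1$ to that regret. Each later round contributes at least $\delta\,\mathbb P'(I_t\ne i)$, because $I_t$ is independent of the law drawn for round $t$.

Let $E$ be the event that $i$ is played in at most half of the window $(n,Mn]$. For large $n$, Markov's inequality gives

$$\mathbb P'(E)\le\frac{2(n+r(Mn))}{\delta(M-1)n}\le\frac4{\delta(M-1)},\qquad\mathbb P(E^c)\le\frac{2r(Mn)}{\Delta_i(M-1)n}\to0.$$

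By (3),

$$\liminf_{n\to\infty}\mathbb E[N_i(Mn)-N_i(n)]\ge\frac{\log(\delta(M-1)/8)}{\mathrm{KL}(\nu_i\|Q)}.$$

Sum over $n=1,M,M^2,\dots$, divide by $\log T$, and then let $M\to\infty$. This yields $\liminf_T\mathbb EN_i(T)/\log T\ge1/\mathrm{KL}(\nu_i\|Q)$. By the continuity in Lemma 1, the infimum of these divergences over $Q$ is $\mathcal K_i$. ∎

## 5 The cost of a deployment decision

Suppose now that rewards lie in $[0,1]$ and that the horizon $T\ge\max\{k,3\}$ is known. After the experiment, an arm $I_{\rm post}$ is deployed to $\lambda T$ further individuals. As in Example 1 of Qin and Russo (2022), an arm's value to that population is its average mean reward over the experiment.

For an exogenous environment, let $M_i=\sum_{t\le T}\mu_{t,i}$. Define the total regret

$$\mathrm{Tot}_T=\mathrm{Reg}_T+\lambda\,\mathbb E\big[\max_iM_i-M_{I_{\rm post}}\big].$$

Stationary instances alone force worst-case total regret of order $(1+\lambda)\sqrt{kT}$ (Auer et al., 2002; Bubeck et al., 2009).

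**Theorem 2.** *Fix $\lambda\ge0$. The following hold with universal constants $c,C>0$.*

1. *There is an algorithm with $\mathrm{Tot}_T\le C(1+\lambda)\sqrt{kT\log^3T}$ in every exogenous environment. On every stationary instance with a unique best arm, it has*
   $$\limsup_{T\to\infty}\frac{\mathrm{Tot}_T}{\log T}\le C(1+\lambda)^2\,\frac{k\sum_i\Delta_i}{\Delta_{\min}^2}.$$
2. *Let $\alpha<1$. Suppose an algorithm has $\mathrm{Tot}_T\le T^\alpha$ in every exogenous Bernoulli environment, for all large $T$. On every stationary Bernoulli instance with means in $[1/4,3/4]$ and a unique best arm, it has*
   $$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}\ge c(1-\alpha)(1+\lambda)^2\sum_{i\ne i^*}\frac1{\Delta_i}.$$

The proof is in Appendix C. The bounds match in $\lambda$ and $T$. For two arms they also match in the gap, giving the order $(1+\lambda)^2(\log T)/\Delta$.

Deployment is costly because detecting a change is no longer enough. If a neglected arm recovers, the final choice depends on how bad it was earlier, and the past cannot be sampled again.

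The cost is still logarithmic because a recovery also benefits the experiment. By switching to the recovering arm, the algorithm earns more than any fixed arm, and this surplus pays for the less accurate deployment. Accordingly, part 1 bounds the sum of the two regrets. It does not give the same bound for the deployment term alone.

## 6 Conclusion

### 6.1 Closing thoughts

An efficient experiment already takes logarithmically many samples of each inferior arm. When the reward family is closed under mixtures, the same samples can protect it against arbitrary nonstationarity. For other families, the whole first-order loss comes from the environment's ability to imitate mixtures. Protecting a large deployment is a stronger requirement, whose cost is quadratic in the deployment's relative size.

### 6.2 Extensions

**Finite horizons.** Our stationary guarantees are asymptotic and assume a unique best arm. We have not tuned the algorithms for practical sample sizes.

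**Sharper deployment bounds.** The exact coefficient in Theorem 2, including its dependence on $k$, remains open.

**Structured models.** In linear and contextual models, one observation informs several comparisons at once. Our proof gives each challenger its own sampling rate and does not cover these models.

## A Properties of the divergence

### A.1 Proof of Lemma 1

Laws in $\mathcal P$ have uniformly bounded second moments. Hence $\mathcal P$ is weakly compact, $\overline{\mathcal P}$ is convex and weakly compact, and $m$ is continuous on $\overline{\mathcal P}$.

By lower semicontinuity of $\mathrm{KL}$, the minimum defining $\mathcal K(P,x)$ is attained. It is therefore positive for $x>m(P)$. Mixing $P$ with a law of mean $\bar m$ shows that it is finite for $x<\bar m$. It is convex in $x$, and so continuous on $(-\infty,\bar m)$.

Let $0<\kappa<\mathcal K(P,\mu)$, and choose $x\in(m(P),\mu)$ with $\mathcal K(P,x)>\kappa$. The Donsker–Varadhan formula gives

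$$\mathcal K(P,x)=\min_{Q\in\overline{\mathcal P}}\ \sup_{g\in C_b(\mathbb R),\ \theta\ge0}\big\{\mathbb E_Pg+1-\mathbb E_Qe^g+\theta(x-m(Q))\big\}.$$

The expression in braces is affine and continuous in $Q$, and concave and continuous in $(g,\theta)$. By Sion's minimax theorem, some pair $(g,\theta)$ makes it at least $\kappa$ for every $Q$. With $a=1+\mathbb E_Pg-\kappa$, this says

$$\mathbb E_Qe^g\le a+\theta(x-m(Q))\qquad\text{for all }Q\in\overline{\mathcal P}.$$

Taking $m(Q)=\bar m$ shows that $a>0$. Put $f=e^g/a$. Since $\log a\le a-1$, we have $\mathbb E_P\log f\ge\kappa$. Also $\theta>0$, because otherwise $\mathbb E_Pf\le1$, and Jensen's inequality would give $\kappa\le0$. So $(f,\theta/a,x)$ is a bet.

It remains to choose a countable list. For each integer $r$, the bets with $|\log f|\le r$ form a subset of the separable metric space $C(\mathbb R)\times\mathbb R^2$, where $C(\mathbb R)$ carries locally uniform convergence. On this subset, $x$ and $\mathbb E_P\log f$ are continuous for every $P$. Take a countable dense subset for each $r$ and enumerate the union. ∎

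### A.2 Proof of Lemma 2

Let $Q_0=N(\mu^*,\sigma^2)$, $f=d\nu_i/dQ_0$ and $a=\Delta_i/\sigma^2$. The mean of $f$ under $N(y,\sigma^2)$ is $e^{a(\mu^*-y)}$.

If $Q\in\overline{\mathcal P}$ and $m(Q)\ge\mu^*$, Hoeffding's lemma applied to the mixing measure gives $\mathbb E_Qf\le e^{a^2/8}$. The lower bound follows from $\mathrm{KL}(\nu_i\|Q)\ge\mathbb E_{\nu_i}\log f-\log\mathbb E_Qf$.

For the strict inequality, let $Q_1$ be the equal mixture of $N(\mu^*\pm h,\sigma^2)$, where $h>0$ and $\mu^*\pm h\in[0,1]$. The right derivative at $w=0$ of $\mathrm{KL}(\nu_i\|(1-w)Q_0+wQ_1)$ is $1-\mathbb E_{Q_1}f=1-\cosh(ah)$, which is negative.

For the last bound, let $w=\Delta_i/(1-\mu_i)$. The mixture $(1-w)\nu_i+wN(1,\sigma^2)$ has mean $\mu^*$, and its divergence from $\nu_i$ is at most $-\log(1-w)$. ∎

## B Proof of Proposition 2

The screen and audit of a stage use no earlier data. For each $i\ne i^*$, use Lemma 1 to choose $j(i)$ with $x_{j(i)}<\mu^*$ and $\mathbb E_{\nu_i}\log f_{j(i)}\ge\mathcal K_i-\varepsilon$. Put $a_i=\theta_{j(i)}2^{-j(i)}$.

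Generate the rewards of $i^*$ in this stage from an i.i.d. sequence $Z_1,Z_2,\dots$. Generate the rewards of $i$ in audit rounds where $j(i)$ is active from an i.i.d. sequence $Y_{i,1},Y_{i,2},\dots$. Write $F_i(r)=\prod_{v\le r}f_{j(i)}(Y_{i,v})$. Define three random integers:

- $n_0$ is the least positive integer such that $j(i)\le n$ and $x_{j(i)}\le\bar Z_n-n^{-1/4}$ for all $i\ne i^*$ and all $n\ge n_0$.
- $J_i$ is the least nonnegative integer such that $\log F_i(r)\ge(\mathcal K_i-2\varepsilon)r$ for all $r\ge J_i$.
- $H_i$ is the number of audit rounds $u$ in which $i$ is played as a challenger with $p_i\le u^{-1-\varepsilon}$.

The laws of $n_0$ and $J_i$ do not depend on $s$. Their means are finite, by the sub-Gaussian and Hoeffding tail bounds. Also $\mathbb EH_i\le\sum_uu^{-1-\varepsilon}<\infty$.

**Part 1.** Work on the event $\ell=i^*$. Let $A_0$ count the challenger plays made while $n<n_0$. If $n_0\le s$, then $A_0=0$. Otherwise, any last such play occurs by audit round $A_0+n_0$, and rule (b) gives $A_0\le s+1+\log^2(A_0+n_0)$. Since $\log^2y\le0.55y$ for $y\ge1$, we get $A_0\le3(s+1+n_0)$.

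Consider a play of $i$ in the first $u$ audit rounds that is counted in neither $A_0$ nor $H_i$. Bet $j(i)$ is active at that play. Let $r$ be the number of earlier plays of $i$ at which it was active. Then

$$a_iF_i(r)\le1/p_i<u^{1+\varepsilon}.$$

Hence either $r<J_i$ or $r<\kappa_i\log u+|\log a_i|/(\mathcal K_i-2\varepsilon)$. Distinct plays have distinct values of $r$. Arm $i$ is therefore played at most $A_0+W_i+\kappa_i\log u$ times, where

$$W_i=H_i+J_i+1+\frac{|\log a_i|}{\mathcal K_i-2\varepsilon}.$$

The mean of $W_i$ is bounded uniformly in $s$. Take $V_s=3(s+1+n_0)+\sum_iW_i$.

**Part 2.** By sub-Gaussian tail bounds, the following event has probability tending to one:

$$\ell=i^*,\qquad n_0\le s,\qquad|\bar Z_n-\mu^*|\le\tfrac14n^{-1/4}\ \text{ for all }n\ge s.$$

We check the three stopping rules on this event.

For rule (a), we have $1/p_i\ge sa_i\inf_rF_i(r)$ throughout. The infimum is almost surely positive, and its law does not depend on $s$. So (a) occurs with probability tending to zero.

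For rule (b), put $\kappa=\sum_i\kappa_i$. Since $A_0=0$, this rule requires $\sum_iW_i>s+\log^2u-\kappa\log u\ge s-\kappa^2/4$. By Markov's inequality, that probability tends to zero.

For rule (c), the shortfall after $n\ge s$ incumbent rewards is at most

$$\sum_{r=s}^{n-1}\big(\bar Z_r-r^{-1/4}-Z_{r+1}\big)\le-\tfrac34(n-s)n^{-1/4}+\tfrac14\big(n^{3/4}+s^{3/4}\big)\le s^{3/4}.$$

So (c) never occurs. ∎

## C Proof of Theorem 2

Throughout this appendix, $C$ denotes a universal constant that may change from line to line.

### C.1 The algorithm

Set

$$B=\lceil\sqrt{kT}\rceil,\quad\eta=\frac1{48(1+\lambda)},\quad\gamma=\sqrt{\frac{\log T}{kT}},\quad\Lambda=3\log T,\quad\beta=4(1+\lambda)(8\Lambda+1).$$

**Screen.** Play the arms in passes. After pass $r$, put $\delta=\sqrt{2\log T/r}$. Stop when some sample mean $\hat\mu_\ell$ exceeds all the others by at least $5\delta$. Then set $x=\hat\mu_\ell-3\delta$ and $\theta=\delta\eta^2/k$. If this has not happened within $B$ rounds, choose any $\ell$, set $\delta=x=0$, and skip the audit. Number the remaining rounds $u=1,\dots,n$.

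**Audit.** Each challenger $j$ starts with wealth $U_j=B$ and is played with probability $p_{u,j}=1/(\theta U_j)$. Otherwise $\ell$ is played. After round $u$, update

$$U_j\leftarrow\min\big\{U_j\big(1+\theta(x-R_u)\mathbf 1\{I_u=j\}\big),\ B+\delta u/2\big\}.$$

End the audit before a round if any of the following holds:

- (a) the challengers' probabilities sum to more than one;
- (b) challengers have been played $B$ times;
- (c) the sum of $x+\delta-R_u$ over some interval of past audit rounds exceeds $2B$.

Let $\tau$ be the number of audit rounds played.

**Fall back.** Run Exp4 on all remaining rounds. Its experts are the pairs $(v,j)$ with $0\le v\le n$ and $j\in[k]$. Expert $(v,j)$ recommends $\ell$ through round $v$ and $j$ afterwards. Let $p_{u,j}$ be Exp4's arm probabilities, put $h_{u,j}=\gamma/(p_{u,j}+\gamma)$, and give Exp4 the reward $(R_u+\beta h_{u,I_u})/(1+\beta)$.

**Deploy.** Choose an arm maximizing $\hat M_j(\tau)+\tilde M_j$. For the audit rounds, the estimates are

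$$\hat M_\ell(t)=\sum_{u\le t}R_u,\qquad\hat M_j(t)=\sum_{u\le t}\Big(x+\frac{(R_u-x)\mathbf 1\{I_u=j\}}{p_{u,j}}\Big)\quad(j\ne\ell).$$

For the fallback rounds, they are

$$\tilde M_j=\sum_{u>\tau}\frac{R_u\mathbf 1\{I_u=j\}}{p_{u,j}+\gamma}\quad(j\in[k]).$$

The bonus $h$ follows Exp3.P (Auer et al., 2002). The estimate $\tilde M_j$ uses implicit exploration (Neu, 2015), and selecting by a pessimistic estimate follows work such as Jin et al. (2022).

We use two standard results.

- With $K$ experts and at most $T$ rounds, Exp4 has expected regret at most $\sqrt{2kT\log K}$ against each fixed expert, for adaptively chosen rewards in $[0,1]$ (Bubeck and Cesa-Bianchi, 2012, Section 4.2).
- A square-integrable vector martingale $X$ started at zero satisfies $\mathbb E\max_{t\le\tau}\|X_t\|\le3\,\mathbb E\langle X\rangle_\tau^{1/2}$ at bounded stopping times. Here $\langle X\rangle$ sums the conditional variances of all coordinates (Lenglart, 1977).

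### C.2 The worst-case bound

The screen changes total regret by at most $(1+\lambda)B$. We condition on it and consider only the remaining rounds. Write $M_j(v,t)=\sum_{v<u\le t}\mu_{u,j}$, and let $i^*$ maximize $M_j(0,n)$. Put

$$\Gamma=\mathbb E\sum_uR_u-M_{i^*}(0,n),\qquad D=M_{i^*}(0,n)-M_{I_{\rm post}}(0,n),\qquad\varrho=(1+\lambda)\sqrt{kT\log^3T}.$$

We must show that $\lambda\mathbb ED\le\Gamma+C\varrho$.

**Step 1: the surplus.** By rule (c), for all $v\le\tau$,

$$\sum_{v<u\le\tau}R_u\ge(x+\delta)(\tau-v)-3B. \tag{4}$$

As in (1), the expected change of $U_j$ in round $u$ is at most $x-\mu_{u,j}$. After round $v$, we have $0\le U_j\le B+\delta v/2$. Combining these facts with (4) gives, for fixed $v$ and $j\ne\ell$,

$$\mathbb E\sum_{v<u\le\tau}(R_u-\mu_{u,j})\ge\delta\,\mathbb E(\tau-v)_+-\delta v/2-4B.$$

Rule (b) gives $\mathbb E\sum_{u\le\tau\wedge v}(R_u-\mu_{u,\ell})\ge-B$. Since $\sum_jp_{u,j}h_{u,j}\le k\gamma$, the Exp4 guarantee gives, for each expert $e$,

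$$\mathbb E\sum_{u>\tau}R_u\ge\mathbb E\sum_{u>\tau}(\mu_{u,e_u}+\beta h_{u,e_u})-C\varrho.$$

Let $H=\mathbb E\sum_{u>\tau}h_{u,i^*}$, and let $G=\Gamma+C\varrho$ with $C$ large enough. Applying these inequalities to the expert that always recommends $i^*$ yields

$$\beta H+\mathbf 1\{i^*\ne\ell\}\,\delta\,\mathbb E\tau\le G. \tag{5}$$

If $i^*=\ell$, applying them to expert $(v,j)$ yields

$$M_j(v,n)-M_\ell(v,n)\le G+\delta v/2\qquad\text{for all }v\text{ and all }j\ne\ell. \tag{6}$$

Both sides of (6) are deterministic because the environment is exogenous. We may therefore evaluate it at $v=\tau$.

**Step 2: the estimation errors.** For $j\ne\ell$, the process $X_j(t)=\hat M_j(t\wedge\tau)-M_j(0,t\wedge\tau)$ is a martingale. Its conditional variance in round $u$ is at most $1/p_{u,j}\le\theta(B+\delta u)$. Hence $\langle X\rangle_t\le\eta^2(B+\delta t)^2$. With $X^*(t)=\max_{u\le t,\,j\ne\ell}|X_j(u)|$, Lenglart's inequality gives

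$$\mathbb EX^*(\tau\wedge v)\le3\eta\big(B+\delta\,\mathbb E(\tau\wedge v)\big). \tag{7}$$

Fix $t$ and put $a=B+\delta t$. Up to time $t$, the increments of $X_j$ are at most $a$ in absolute value, and their conditional variances sum to at most $a^2$. Thus $\mathbb Ee^{\pm X_j(t)/a}\le e$. A union bound over $t$ and $j$ shows that, with probability at least $1-2e/T$,

$$X^*(\tau)\le\Lambda(B+\delta\tau). \tag{8}$$

Collect the other errors in

$$\zeta=|\hat M_\ell(\tau)-M_\ell(0,\tau)|+\big(M_{i^*}(\tau,n)-\tilde M_{i^*}\big)_++\max_j\big(\tilde M_j-M_j(\tau,n)\big)_+.$$

The first term has mean at most $B+\sqrt T$. In the second, round $u$ contributes bias at most $h_{u,i^*}$ and conditional variance at most $h_{u,i^*}/\gamma$. Its mean is therefore at most $H+\sqrt{H/\gamma}$.

For the third term, drop subscripts and note that

$$\mathbb Ee^{hR\mathbf 1\{I=j\}}\le1+p\mu(e^h-1)\le1+\frac{p\mu h}{1-h}=1+\gamma\mu.$$

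It follows that $\mathbb Ee^{\gamma(\tilde M_j-M_j(\tau,n))}\le1$, so the third term has mean at most $\log(k+1)/\gamma$. These bounds and the deployment rule give

$$\mathbb E\zeta\le2H+C\sqrt{kT\log T},\qquad D\le2X^*(\tau)+\zeta. \tag{9}$$

**Step 3: the surplus pays for the errors.** Suppose first that $i^*\ne\ell$ or that the audit was skipped. Then (7), (9) and (5) give

$$\lambda\mathbb ED\le6\lambda\eta\,\delta\,\mathbb E\tau+2\lambda H+C\varrho\le G+C\varrho.$$

Suppose instead that $i^*=\ell$ and the audit was not skipped. The wealth update implies $\hat M_j(\tau)\le x\tau+B$ for $j\ne\ell$. By (4), $\hat M_\ell(\tau)\ge(x+\delta)\tau-3B$. If some $j\ne\ell$ is deployed, then by (6),

$$\delta\tau-4B\le\tilde M_j-\tilde M_\ell\le G+\delta\tau/2+\zeta.$$

Let $v=\lfloor(4G+16B)/\delta\rfloor$. The last display shows that either $\tau\le v$ or $\delta\tau\le4\zeta$. On the event (8), we therefore have

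$$D\le2X^*(\tau\wedge v)+2\Lambda B+(8\Lambda+1)\zeta.$$

This also holds when $\ell$ is deployed, since then $D=0$. Off the event (8), we use $D\le T$. By (7), (9) and (5),

$$\lambda\mathbb ED\le24\lambda\eta\,G+2\lambda(8\Lambda+1)H+C\varrho\le\tfrac12G+\tfrac12\beta H+C\varrho\le G+C\varrho.$$

This proves the worst-case bound. ∎

### C.3 The stationary bound

Fix the instance and $\lambda$, and let $T\to\infty$. By Hoeffding's inequality, with probability $1-O(T^{-2})$ every screening mean is within the current $\delta$ of its true mean. We work on this event.

The screen stops no later than the first pass with $7\delta\le\Delta_{\min}$. So $\delta\ge\Delta_{\min}/10$, and the screen uses at most $200\log T/\Delta_{\min}^2$ passes. Moreover,

$$\mu_\ell\ge x+2\delta,\qquad\mu_j\le x-\delta\quad(j\ne\ell).$$

In particular, $\ell$ is the best arm.

**The number of challenger plays.** Fix $j\ne\ell$. Put $c_u=B+\delta u/2$, and let $z_u=\log(c_u/U_j)\ge0$ after round $u$. Then $z_u=(z_{u-1}+g-\xi)_+$, where

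$$g=\log\frac{c_u}{c_{u-1}}\le\frac{\delta}{2c_{u-1}},\qquad\xi=\mathbf 1\{I_u=j\}\log(1+\theta(x-R_u)).$$

Write $z=z_{u-1}$ and $p=p_{u,j}=e^z/(\theta c_{u-1})$. Since $\theta\le\delta/32$, we have $\mathbb E\xi\ge\frac34p\theta\delta$ and $\mathbb E\xi^2\le4p\theta^2$, conditionally on the past. Using $ze^z\ge e^z-1$,

$$\mathbb E[z_u^2-z^2\mid\text{past}]\le\frac\delta{c_{u-1}}\Big(z-\frac32ze^z+\frac12+\frac14e^z\Big)\le\frac\delta{c_{u-1}}-\frac{\theta\delta p}4.$$

Summing over rounds, the expected number of future audit plays of $j$ from state $z$ is at most

$$\frac{4(z^2+3+2\log T)}{\theta\delta}. \tag{10}$$

Initially $z=0$, so (10) is at most $Ck(1+\lambda)^2\log T/\Delta_{\min}^2$.

**The audit rarely ends.** Rule (a) requires $U_j<k/\theta$ for some $j$. The product of the factors $1+\theta(x-R)$ over some run of consecutive plays of $j$ must then be below $k/(\theta B)$. But

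$$\mathbb E(1+\theta(x-R))^{-6}\le1-6\theta\delta+30\theta^2\le1.$$

Ville's inequality and a union bound over arms and starting points bound the probability of (a) by $kT(k/(\theta B))^6=O(T^{-2})$.

While the audit runs, $U_j\ge1$ and so $z\le\log2T$. By (10), the expected number of future challenger plays is $O(\log^2T)$ from every state. Repeated use of Markov's inequality bounds the probability of (b) by $\exp(-\Omega(B/\log^2T))$.

Challenger plays contribute at most $B$ to the sum in (c). That rule therefore requires a run of incumbent rewards with $\sum(x+\delta-R)>B$. Hoeffding's lemma and Ville's inequality bound this probability by $Te^{-8\delta B}$.

If the audit lasts to the end, then $\hat M_\ell(n)-\hat M_j(n)\ge\delta n-4B>0$ for large $T$, so $\ell$ is deployed. All failure events together contribute $O(1/T)$ to total regret. Multiplying the play counts by the gaps completes part 1. ∎

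### C.4 The lower bound

Fix $i\ne i^*$ and write $\Delta=\Delta_i\le1/2$. We use $\mathrm{kl}(a,b)\le10(a-b)^2$ for $b\in[1/8,7/8]$.

Suppose $\lambda<48$. Raise the mean of arm $i$ to $\mu^*+\Delta/4$ in all rounds, and let $E=\{N_i(T)\le T/2\}$. Since $\mathrm{Reg}_T\le\mathrm{Tot}_T\le T^\alpha$, we have $\mathbb P(E)\to1$ and $\mathbb P'(E)=O(T^{\alpha-1})$. Then (3) gives $\mathbb EN_i(T)\ge(1-\alpha-o(1))\log T/(16\Delta^2)$, which suffices.

Suppose $\lambda\ge48$, and put $\varepsilon=12\Delta/\lambda\le\Delta/4$. For $T^\alpha/\Delta\le n\le T/4$, define environments $\mathbb P_+$, $\mathbb P_0$ and $\mathbb P_-$ as follows.

- Through round $2n$ they agree with $\nu$, except that during $(n,2n]$ arm $i$ has mean $\mu_i+\varepsilon$, $\mu_i$ or $\mu_i-\varepsilon$, respectively.
- During $(2n,4n]$, arm $i$ has mean $\mu^*$, arm $i^*$ has mean $\mu_i$, and all other arms have mean zero.
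- After round $4n$, all means are zero.

Under $\mathbb P_\pm$, we have $M_{i^*}=2n(\mu^*+\mu_i)$ and $M_i=M_{i^*}\pm\varepsilon n$. Every other arm has a smaller total than both. No algorithm earns more than $4n\mu^*$ in expectation, so $\mathrm{Reg}_T\ge-2n\Delta$. The bound on total regret therefore gives

$$\lambda\varepsilon n\;\mathbb P_\pm(\text{a suboptimal arm is deployed})\le2n\Delta+T^\alpha\le3n\Delta.$$

Hence $\mathbb P_+(I_{\rm post}=i)\ge3/4$ and $\mathbb P_-(I_{\rm post}=i)\le1/4$.

One of $\mathbb P_\pm$ is thus at total variation distance at least $1/4$ from $\mathbb P_0$. For that one, Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\ge1/8$. Since $\mathbb P_0$ agrees with $\nu$ through round $2n$, the identity in (3) yields

$$\mathbb E_\nu[N_i(2n)-N_i(n)]\ge\frac1{80\varepsilon^2}=\frac{\lambda^2}{11520\,\Delta^2}.$$

The admissible powers of two give $(1-\alpha)\log_2T-O(1)$ disjoint windows. Summing over them, multiplying by $\Delta_i$, and summing over $i\ne i^*$ proves part 2. ∎
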